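\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal iteration bounds for the dynamic momentum\\ power method on semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove global, non-asymptotic bounds for the dynamic momentum power method of Austin, Pollock and Zhu, which sets its momentum from the Rayleigh quotient and the ratio of the last two residuals. Consider a symmetric semidefinite matrix with relative spectral gap $\delta$, and any initial vector at angle $\theta_0<\pi/2$ from the dominant eigenspace. We show that the unmodified method reduces the angle to $\eps$ in $\bigo(\delta^{-1/2}\log(2/(\delta\eps\cos\theta_0)))$ iterations. Its relative eigenvalue error at step $k$ is $\bigo(k^{-2}\log^2(2k/\cos\theta_0))$, whatever the gap. The results are for exact arithmetic, and the constants are absolute, though large. From a random start, and in dimension $n$ at least a suitable power of $1/\delta$, the first bound matches the known lower bound of order $\delta^{-1/2}\log n$ for all algorithms based on matrix-vector products. Semidefiniteness cannot be dropped: on certain symmetric indefinite matrices the method needs at least order $\delta^{-1}\log n$ iterations. A one-line change, with no added cost, gives the accelerated bound for every symmetric matrix with a gap. We also give $3\times3$ normal matrices on which neither version converges, and we apply the bounds to inverse iteration.
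\end{abstract}

\section{Introduction}\label{sec:intro}

A step of the power iteration costs one matrix-vector product and a few vectors of storage. The price is slow convergence. If $\delta=1-|\lambda_2/\lambda_1|$ is the relative gap of a symmetric $n\times n$ matrix $A$, the number of steps is proportional to $\delta^{-1}$. The Lanczos method improves this to $\delta^{-1/2}$ \cite{saad}. For positive definite matrices and a random start it also has relative eigenvalue error $\bigo((\log n/k)^2)$ after $k$ steps, independently of the gap \cite{KW}. To return an eigenvector, however, it must store or regenerate its basis. In high dimension, no algorithm can do with fewer than order $\delta^{-1/2}\log n$ products in the worst case \cite{SER}.

The square root can also be gained by adding a heavy ball term \cite{polyak} to the power iteration, as shown in \cite{DSHMRX}. The best momentum parameter is $\beta=\lambda_2^2/4$, and the iteration fails for $\beta\ge\lambda_1^2/4$. Tuning it therefore requires accurate spectral information. Estimating such parameters while iterating goes back to adaptive Chebyshev methods \cite{HY,manteuffel}. In \cite{RJRH} the estimate comes from a preliminary deflation phase. The recent accelerated bounds of \cite{AEM} concern a fixed $\beta$, with an adaptive choice offered as a heuristic. The parameter-free, low-memory method of \cite{LDW} has a global bound, but it is not accelerated.

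Austin, Pollock and Zhu \cite{APZ} proposed a particularly simple feedback rule. Their iteration is
\begin{equation}\label{eq:mom}
u_{k+1}=Ax_k-\beta_kh_k^{-1}x_{k-1},\qquad h_{k+1}=\nr{u_{k+1}},\qquad x_{k+1}=h_{k+1}^{-1}u_{k+1}.
\end{equation}
With Rayleigh quotient $\nu_k=(Ax_k,x_k)$ and residual $d_k=\nr{Ax_k-\nu_kx_k}$, they set
\begin{equation}\label{eq:rule}
\beta_k=\nu_k^2\Big(\frac{\rho_{k-1}}{1+\rho_{k-1}^2}\Big)^2,\qquad \rho_{k-1}=\min\{d_k/d_{k-1},1\}.
\end{equation}
In their experiments this often beats the best fixed parameter. Their convergence theorem \cite[Theorem 3.1]{APZ} gives no rate. Acceleration is supported by the stability of the scalar map $\rho\mapsto2\rho/(1+\rho^2)$ and a heuristic discussion of the residual. That map is studied further in \cite{BMP}. Related rules have been developed for higher order recurrences \cite{CMP}, where the rate of the dynamic method is expressly not established, and for gradient methods \cite{HPXZ}; see also \cite{WY}. We know of no accelerated iteration bound for \eqref{eq:mom}--\eqref{eq:rule}. An asymptotic rate would not supply one, since it leaves open how long the transient lasts and how this depends on the dimension and the spectrum.

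In this paper, we show that the unmodified rule attains the worst-case order of the Lanczos method on symmetric semidefinite matrices. Let $\theta_k$ be the angle between $x_k$ and the dominant eigenspace, and suppose $\theta_0<\pi/2$. Theorem \ref{thm:main} states that, for every $k\ge1$,
\[
\tan\theta_k\le\frac{C\tan\theta_0}{\delta^2\cos\theta_0}\,e^{-c\sqrt\delta\,k},
\qquad
1-\frac{\nu_k}{\lambda_1}\le C\Big(\frac{\log(2k/\cos\theta_0)}{k}\Big)^2,
\]
with absolute constants $C,c>0$. These bounds determine the order of the complexity. The constants from our proof are far too pessimistic to predict actual iteration counts.

For symmetric indefinite matrices the first bound is false in general (proposition \ref{prop:indef}). It holds for every symmetric matrix with a gap once $\nu_k^2$ in \eqref{eq:rule} is replaced by $\nu_k^2+d_k^2$. For nonsymmetric matrices even convergence can fail: an arbitrarily small pair of imaginary eigenvalues can prevent it (proposition \ref{prop:complex}).

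The proof does not try to show that $\beta_k$ is close to $\lambda_2^2/4$. We view \eqref{eq:mom} as a system of oscillators with a common, variable damping. A monotone quantity special to the rule \eqref{eq:rule} keeps the damping above a multiple of $\sqrt\delta$. Too much damping would also be slow, but the rule can sustain a given damping only by dissipating energy at a comparable rate. We measure this dissipation by a $2\times2$ Gram determinant.

Subsections \ref{sub:prelim} and \ref{sub:algs} give the assumptions and algorithms. Section \ref{sec:background} collects identities valid for general momentum parameters. Section \ref{sec:dynamic} proves the main theorem, section \ref{sec:examples} gives the two negative results, and section \ref{sec:inverse} treats inverse iteration.

\subsection{Preliminaries}\label{sub:prelim}

We use the Euclidean norm and inner product, and exact arithmetic.

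\begin{assumption}\label{as:gap}
The matrix $A\in\R^{n\times n}$ is symmetric and has an eigenvalue $\lambda_1\ne0$, of any multiplicity, such that $|\lambda|\le r|\lambda_1|$ for all eigenvalues $\lambda\neq\lambda_1$, where $0\le r<1$. The unit vector $x_0$ is not orthogonal to the eigenspace of $\lambda_1$.
\end{assumption}

Let $\phi$ be the normalized projection of $x_0$ onto that eigenspace, and put
\[
\delta=1-r,\qquad \omega=\sqrt{1-r^2}\ge\sqrt\delta .
\]
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Reference algorithms}\label{sub:algs}

The first algorithm is \cite[Algorithm 3.1]{APZ}.

\begin{algorithm}[Dynamic momentum]\label{alg:dymo}\leavevmode
\begin{algorithmic}
\State Compute $x_1,x_2$ by two power iterations, and set $r_2=\min\{d_2/d_1,1\}$
\For{$k\ge2$}
\State Set $\alpha_k=\nu_k$ and $\beta_k=\alpha_k^2r_k^2/4$
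\State Compute $x_{k+1}$ by \eqref{eq:mom}, then $Ax_{k+1}$, $\nu_{k+1}$ and $d_{k+1}$
\State Set $\rho_k=\min\{d_{k+1}/d_k,1\}$ and $r_{k+1}=2\rho_k/(1+\rho_k^2)$
\State Stop if $d_{k+1}<{\tt tol}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[Dynamic momentum with norm scaling]\label{alg:norm}
Run algorithm \ref{alg:dymo} with $\alpha_k=(\nu_k^2+d_k^2)^{1/2}=\nr{Ax_k}$ in place of $\alpha_k=\nu_k$.
\end{algorithm}

We analyze the two together.

\begin{assumption}\label{as:alg}
Either $A$ is positive or negative semidefinite and the iterates come from algorithm \ref{alg:dymo}, or the iterates come from algorithm \ref{alg:norm}.
\end{assumption}

\section{Background: momentum as damping}\label{sec:background}

Replacing $A$ by $A/\lambda_1$ changes at most the signs of the iterates. In all lemmas and proofs we therefore take $\lambda_1=1$, and we write $B=I-A^2\succeq0$. Both algorithms then have $\beta_1=0$ and $0\le\beta_k\le1/4$. This is all we use about the parameters in this section.

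\subsection{Iteration \eqref{eq:mom} as a damped recurrence}

We normalize the iterates by their dominant component, as is usual for Chebyshev semi-iteration \cite{GV}. Define
\begin{equation}\label{eq:t}
q_k=1-4\beta_k,\qquad t_0=1,\qquad t_k=\frac{t_{k-1}+q_k}{1+t_{k-1}},\qquad s_k=\frac{1-t_k}{1+t_k}.
\end{equation}
Then $t_1=1$, $0<t_k\le1$, $0\le s_k<1$ and $t_k\le1-s_k\le2t_k$. We call $t_k$ the \emph{damping}.

\begin{lemma}\label{lem:form}
We have $(x_k,\phi)>0$. The vectors $e_k=x_k/(x_k,\phi)$ satisfy $e_1=Ae_0$ and, for $k\ge1$,
\begin{equation}\label{eq:e}
e_{k+1}=(1+s_k)Ae_k-s_ke_{k-1},\qquad s_k=\beta_k(1+s_k)(1+s_{k-1}).
\end{equation}
Moreover,
\begin{gather}
1/t_k\le1/t_{k-1}+1,\label{eq:slow}\\
\sum_{i=m+1}^{m+\ell}q_i\le\tau+\ell\tau^2\quad\text{if } t_i\le\tau\text{ for }m<i\le m+\ell.\label{eq:sumq}
\end{gather}
\end{lemma}

\begin{proof}
The vector $x_k$ is a positive multiple of $p_k(A)x_0$, where $p_0=1$, $p_1=\lambda$ and $p_{k+1}=\lambda p_k-\beta_kp_{k-1}$. The ratios $m_k=p_{k+1}(1)/p_k(1)$ satisfy $m_0=1$ and $m_k=1-\beta_k/m_{k-1}$. By induction, $m_k=(1+t_k)/2=1/(1+s_k)>0$. Hence $e_k=p_k(A)e_0/p_k(1)$. Dividing the recurrence by $p_{k+1}(1)$ gives \eqref{eq:e}. Inequality \eqref{eq:slow} follows from $q_k\ge0$. For \eqref{eq:sumq}, sum $q_i=t_i-t_{i-1}+t_it_{i-1}$ and use $t_{m+1}t_m-t_m\le0$.
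\end{proof}

In particular $\nr{e_k}=1/\cos\theta_k$. If $d_k=0$, then $x_k$ is a dominant eigenvector and the iteration ends. We may thus assume that all residuals under consideration are positive.

\subsection{Energy identities}

For a real function $f$ on the spectrum of $A$, the vectors $y_k=f(A)e_k$ also satisfy the recurrence in \eqref{eq:e}. For $k\ge1$ put
\begin{gather*}
b_k=y_{k-1}-Ay_k,\qquad P_k=(By_k,y_k),\qquad V_k=\nr{y_k}^2-\nr{y_{k-1}}^2,\\
E_k=\nr{y_k}^2+\nr{y_{k-1}}^2-2(Ay_k,y_{k-1}).
\end{gather*}
We write $E_k(f)$ and $P_k(f)$ when the choice of $f$ matters. The energy $E_k$ is the classical quadratic invariant of the Chebyshev recurrence, which is the case $s_k=1$.

\begin{lemma}\label{lem:energy}
For $k\ge1$ we have $E_k=P_k+\nr{b_k}^2$ and $E_{k+1}=P_k+s_k^2\nr{b_k}^2$. Furthermore,
\begin{equation}\label{eq:mono}
s_k^2E_k\le E_{k+1}\le E_k-t_k\nr{b_k}^2,\qquad \big(\nr{y_k}-\nr{y_{k-1}}\big)^2\le E_k .
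\end{equation}
With $X_k=s_kE_k-(1+s_k)P_k$,
\begin{equation}\label{eq:virial}
V_{k+1}=s_kV_k+(1+s_k)X_k,\qquad E_{k+1}^2-s_k^2E_k^2=-(1-s_k^2)X_k(X_k+2P_k).
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s_k$. Substituting $y_{k-1}=Ay_k+b_k$ and $y_{k+1}=Ay_k-sb_k$ gives the formulas for $E_k$ and $E_{k+1}$. Then \eqref{eq:mono} follows from $1-s^2\ge t_k$ and $\nr A=1$. The same substitution gives
\[
\nr{y_{k+1}}^2+s\nr{y_{k-1}}^2=(1+s)\big(\nr{Ay_k}^2+s\nr{b_k}^2\big).
\]
Since $X_k=s\nr{b_k}^2-P_k$, this is the first identity in \eqref{eq:virial}. The second is the product of $E_{k+1}-sE_k=-(1-s)X_k$ and $E_{k+1}+sE_k=(1+s)(X_k+2P_k)$.
\end{proof}

\section{Dynamic momentum method}\label{sec:dynamic}

Assumptions \ref{as:gap} and \ref{as:alg} hold throughout this section. They imply $0<\alpha_k\le1$ and, for $k\ge2$,
\begin{equation}\label{eq:alpha}
\omega^2\sin^2\theta_k\le(Bx_k,x_k)\le1-\alpha_k^2\le2(Bx_k,x_k),\qquad 1-\alpha_k^2\le q_k .
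\end{equation}
For algorithm \ref{alg:norm} we have $1-\alpha_k^2=(Bx_k,x_k)$. For algorithm \ref{alg:dymo}, semidefiniteness gives $\nu_k^2\le\nr{Ax_k}^2\le\nu_k$, and we use $1-\nu_k^2\le2(1-\nu_k)$.

\subsection{Lower bounds for the damping}

The first lemma expresses the feedback rule as an inequality. Put
\[
\sigma_k=1-s_k,\qquad J_k=\sigma_kd_k^2 .
\]

\begin{lemma}\label{lem:feedback}
For $k\ge3$,
\[
J_k\ge s_kJ_{k-1}\Big(1+\frac{1-\alpha_k^2}{2\sigma_{k-1}}\Big).
\]
\end{lemma}

\begin{proof}
Let $z=\rho_{k-1}^2$ and $s=s_{k-1}$, so that $\beta_k=\alpha_k^2z/(1+z)^2$. By \eqref{eq:e}, $\sigma_k/s_k=1/(\beta_k(1+s))-2$. Hence
\[
\frac{z\sigma_k}{s_k}=\frac{(1+z)^2}{\alpha_k^2(1+s)}-2z
=1-s+\frac{(z-s)^2}{1+s}+\Big(\frac1{\alpha_k^2}-1\Big)\frac{(1+z)^2}{1+s}
\ge\sigma_{k-1}+\frac{1-\alpha_k^2}{2}.
\]
Multiply by $s_kd_{k-1}^2$ and use $zd_{k-1}^2\le d_k^2$.
\end{proof}

The next lemma is the central estimate. It rules out a drift of the iteration toward the undamped case $\beta=\lambda_1^2/4$, where there is no convergence.

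\begin{lemma}\label{lem:floor}
For all $k$, $t_k\ge\omega/700$.
\end{lemma}

\begin{proof}
Use lemma \ref{lem:energy} with $f(\lambda)=\sqrt{(1-\lambda)/(1+\lambda)}$, so that $P_k=\nr{(I-A)e_k}^2$. For real $a,b$ and $|\lambda|\le r$,
\[
a^2+b^2-2\lambda ab=\tfrac{1+\lambda}2(a-b)^2+\tfrac{1-\lambda}2(a+b)^2\ge\omega|a^2-b^2|.
\]
Since $f(1)=0$, summing over an eigenbasis gives
\begin{equation}\label{eq:VE}
|V_k|\le E_k/\omega .
\end{equation}
Next, $d_k^2=\nr{(I-A)x_k}^2-(1-\nu_k)^2$. As $(I-A)x_k\perp\phi$, we have $0\le1-\nu_k\le\nr{(I-A)x_k}\sin\theta_k$. Therefore $\gamma_k=d_k^2/P_k$ satisfies
\begin{equation}\label{eq:gamma}
1-2\sin^2\theta_k\le\cos^4\theta_k\le\gamma_k\le1 .
\end{equation}

\emph{Step 1: a monotone quantity.} Define
\[
F_k=\frac{E_k^2}{2J_{k-1}}+V_k .
\]
We claim that
\begin{equation}\label{eq:F}
F_{k+1}\le s_kF_k\qquad\text{if $k\ge3$ and }\sigma_{k-1},\sigma_k\le\omega/4 .
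\end{equation}
Omit the index $k$ on $s,X,P,\gamma,\theta$. Since $J_k=(1-s)\gamma P$, the identities \eqref{eq:virial} give
\begin{equation}\label{eq:Fdiff}
F_{k+1}-sF_k=-\frac{(1+s)X\big(X+2(1-\gamma)P\big)}{2\gamma P}-\frac{E_k^2}{2}\Big(\frac{s}{J_{k-1}}-\frac{s^2}{J_k}\Big).
\end{equation}
Maximizing over $X$ and using \eqref{eq:gamma}, the first term on the right is at most
\[
\frac{(1+s)(1-\gamma)^2P}{2\gamma}\le\frac{2P\sin^2\theta}{\gamma}.
\]
By lemma \ref{lem:feedback}, \eqref{eq:alpha}, $E_k\ge P$ and $s\ge3/4$,
\[
\frac{E_k^2}{2}\Big(\frac{s}{J_{k-1}}-\frac{s^2}{J_k}\Big)
\ge\frac{P^2s^2}{2J_k}\cdot\frac{\omega^2\sin^2\theta}{2\sigma_{k-1}}
=\frac{s^2\omega^2}{4\sigma_k\sigma_{k-1}}\cdot\frac{P\sin^2\theta}{\gamma}
\ge\frac94\cdot\frac{P\sin^2\theta}{\gamma}.
\]
Inserting both bounds in \eqref{eq:Fdiff} proves \eqref{eq:F}.

Let $Q_k=E_{k+1}/J_k$. Since $E_{k+1}\ge P_k\ge d_k^2$, we have $Q_k\ge1/\sigma_k$. By \eqref{eq:VE}, $F_{k+1}/J_k$ differs from $Q_k^2/2$ by at most $Q_k/\omega$. When \eqref{eq:F} applies, $J_k\ge s_kJ_{k-1}$ gives
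\[
F_{k+1}/J_k\le\max\{F_k/J_{k-1},0\}.
\]
Suppose $3\le j\le k$ and $\sigma_i\le\omega/4$ for $j\le i\le k$. Iterating gives $Q_k^2/2-Q_k/\omega\le Q_j^2/2+Q_j/\omega$. Completing the squares,
\begin{equation}\label{eq:Q}
1/\sigma_k\le Q_k\le Q_j+2/\omega .
\end{equation}

\emph{Step 2: an index with $Q_j$ of order $1/\omega$.} Since $t_k\ge\sigma_k/2$, it suffices to show $1/\sigma_k\le350/\omega$. Suppose $\sigma_k\le\omega/100$, and let $m<k$ be the last index with $\sigma_m>\omega/100$. Then $m\ge2$, because $t_2\ge1/2$. Put $\ell=\lceil4/\omega\rceil\le5/\omega$. As $1/\sigma_i=(1+1/t_i)/2$, inequality \eqref{eq:slow} gives
\begin{equation}\label{eq:103}
1/\sigma_i\le103/\omega\qquad(m\le i\le m+\ell).
\end{equation}
We may therefore assume $k>m+\ell$.

Let $E=E_{m+1}$, and let $i$ range over $m<i\le m+\ell$. By \eqref{eq:mono}, $0.9E\le E_i\le E$. By \eqref{eq:virial} and \eqref{eq:VE},
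\[
V_{i+1}-V_i=-\sigma_iV_i+s_i(1+s_i)E_i-(1+s_i)^2P_i\ge1.96E_i-4P_i\ge1.76E-4P_i .
\]
The left sides sum to at most $2E/\omega\le\ell E/2$. Hence $\sum P_i\ge0.315\,\ell E$. By \eqref{eq:alpha} and \eqref{eq:sumq},
\[
\omega^2\sum\sin^2\theta_i\le\frac{\omega}{100}+\frac{\ell\omega^2}{10^4}\le0.003\,\ell\omega^2 .
\]
From \eqref{eq:gamma} and $P_i\le E$ we get $d_i^2\ge P_i-2E\sin^2\theta_i$, so $\sum d_i^2\ge0.3\,\ell E$. Some $j$ in this range thus has $d_j^2\ge0.3E\ge0.3E_{j+1}$. By \eqref{eq:103}, $Q_j\le344/\omega$. Now \eqref{eq:Q} gives $1/\sigma_k\le346/\omega$.
\end{proof}

For the gap-free estimate we need a lower bound in terms of the current error. We measure this error through $\kappa_k=(Ax_k,x_{k-1})$, which is monotone.

\begin{lemma}\label{lem:kappa}
For $k\ge1$, $0<\kappa_k\le\kappa_{k+1}$.
\end{lemma}

\begin{proof}
We prove at the same time that $\kappa_k\le2h_k$. Initially $\kappa_1=h_1=\nr{Ax_0}>0$. Suppose $\kappa_k\le2h_k$ and put $a=\beta_k/h_k$. Since $4\beta_k\le\nr{Ax_k}^2$,
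\[
h_{k+1}^2=\nr{Ax_k}^2-2a\kappa_k+a^2\ge\nr{Ax_k}^2-4\beta_k+a^2\ge a^2 .
\]
Let $\xi=(x_{k+1},x_{k-1})$. From $Ax_k=h_{k+1}x_{k+1}+ax_{k-1}$ we obtain $\kappa_{k+1}=h_{k+1}+a\xi\le2h_{k+1}$ and $\kappa_k=h_{k+1}\xi+a$. Thus $\kappa_{k+1}-\kappa_k=(h_{k+1}-a)(1-\xi)\ge0$.
\end{proof}

\begin{lemma}\label{lem:floor2}
For $k\ge1$, $t_k\ge\sqrt{1-\kappa_k}/560$.
\end{lemma}

\begin{proof}
We may assume $t_k\le1/560$. Put $\ell=\lfloor1/(40t_k)\rfloor$, so that $\ell\ge14$ and $\ell\ge1/(80t_k)$. By \eqref{eq:slow}, $k\ge1/t_k\ge40\ell$, and $t_i\le1/(37\ell)$ on the window $k-3\ell\le i\le k$. Any product of at most $3\ell$ factors $s_i$ from this window is therefore at least $1/2$. By \eqref{eq:sumq}, the $q_i$ with $k-3\ell<i\le k$ sum to at most $1/\ell$.

Use lemma \ref{lem:energy} with $f=1$, and let $N$ be the maximum of $\nr{e_i}^2$ on the window. Then $P_i\le q_iN$ by \eqref{eq:alpha}. For $k-3\ell<i\le k$ define
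\[
U_i=V_i\prod_{k-3\ell<m<i}s_m^{-1}.
\]
The products lie in $[1,2]$, so \eqref{eq:virial} gives $U_{i+1}-U_i\ge E_k-8q_iN$ for $k-3\ell<i<k$.

The $V_i$ telescope. Hence there are $i\in(k-3\ell,k-2\ell]$ with $V_i\ge-N/\ell$ and $j\in(k-\ell,k]$ with $V_j\le N/\ell$. For these indices,
\[
\ell E_k-8N/\ell\le U_j-U_i\le4N/\ell .
\]
So $E_k\le12N/\ell^2$, and \eqref{eq:mono} gives $E_m\le4E_k\le49N/\ell^2$ throughout the window.

Choose $m$ in the window with $\nr{e_m}^2=N$. By \eqref{eq:mono}, $\nr{e_{m-1}}\ge(1-7/\ell)\sqrt N\ge\sqrt N/2$. Therefore
\[
N(1-\kappa_m)\le2\nr{e_m}\nr{e_{m-1}}(1-\kappa_m)\le E_m\le49N/\ell^2 .
\]
Lemma \ref{lem:kappa} now gives $1-\kappa_k\le49/\ell^2\le(560t_k)^2$.
\end{proof}

\subsection{Convergence theory}

For an arbitrary parameter sequence, a lower bound on the damping does not imply acceleration: the plain power iteration has $t_k=1$. We now show that it does for the dynamic rule.

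Write $w_k=1/t_k\ge1$. Call an index $j$ \emph{active} if $w_j\le w_{j-1}+1/2$. At such an index the feedback holds the damping up. The next lemma shows that this requires energy.

\begin{lemma}\label{lem:active}
Let $j\ge3$ be active and $w=w_{j-1}$. There is a nonzero affine function $f$ with
\[
\nr{f(A)e_j}\le10w\sqrt{E_j(f)} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:t}, $w_j=(w+1)/(1+q_jw)$. Activity thus gives $q_j\ge1/(w(2w+1))\ge1/(3w^2)$. Since $q_j\le(1-\alpha_j^2)+(1-r_j^2)$, one of these two terms is at least $1/(6w^2)$.

If it is the first, \eqref{eq:alpha} gives $E_j(1)\ge P_j(1)\ge\nr{e_j}^2/(12w^2)$, and we take $f=1$.

If it is the second, put $z=\rho_{j-1}^2$. Then $1-r_j^2=((1-z)/(1+z))^2$, so $1-z\ge2/(5w)$. Hence $d_j/d_{j-1}=\sqrt z\le(1-1/(10w))^2$. Let $g(\lambda)=\lambda-\nu_j$. We have $\nr{g(A)e_j}=d_j\nr{e_j}$. The Rayleigh quotient minimizes the residual over all shifts, so $\nr{g(A)e_{j-1}}\ge d_{j-1}\nr{e_{j-1}}$. Consequently
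\[
\frac{\nr{g(A)e_j}}{\nr{g(A)e_{j-1}}}\cdot\frac{\nr{e_{j-1}}}{\nr{e_j}}\le\Big(1-\frac1{10w}\Big)^2 .
\]
One of the two factors is at most $1-1/(10w)$. For the corresponding $f\in\{g,1\}$, the norms of $f(A)e_j$ and $f(A)e_{j-1}$ differ by at least $1/(10w)$ times the larger one. The claim follows from \eqref{eq:mono}.
\end{proof}

The damping can jump upward in a single step. We therefore look for an active index preceded by a stretch of roughly constant damping. The selection is a discrete form of the familiar doubling argument; see for instance \cite{PQS}.

\begin{lemma}\label{lem:select}
Let $W$ and $i_0$ be positive integers, with $w_i\le W$ for $i_0\le i\le i_0+6W$. There is an active index $j$ such that, with $w=w_{j-1}$ and $\ell=\lfloor w/2\rfloor+2$, we have $i_0<j-\ell<j\le i_0+6W$ and
\begin{equation}\label{eq:window}
w/4\le w_i\le2w\qquad(j-\ell\le i<j).
\end{equation}
\end{lemma}

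\begin{proof}
Note that $w/2\le\ell\le2w$. The lower bound in \eqref{eq:window} is automatic, because \eqref{eq:slow} gives $w_i\ge\max\{1,w/2-1\}\ge w/4$.

There is an active $j\in(i_0+4W,i_0+6W]$, since otherwise $w_{i_0+6W}>W$. If the upper bound in \eqref{eq:window} fails, let $i$ maximize $w_i$ over $j-\ell\le i<j$. Then $w_i>2w$, $i\le j-2$ and $w_{i+1}\le w_i$, so $i+1$ is active. Replace $j$ by $i+1$ and repeat.

Each replacement more than doubles $w$ and moves $j$ back by less than $\ell$. Since $w\le W$, the lengths $\ell$ of all the windows considered sum to less than $4W$. Every window thus stays to the right of $i_0$, and the process ends.
\end{proof}

On such a window a fixed fraction of the energy from lemma \ref{lem:active} is lost. The proof is a discrete version of the standard multiplier argument for damped oscillators.

\begin{lemma}\label{lem:diss}
Let $j,w,\ell$ be as in lemma \ref{lem:select}, and $f$ as in lemma \ref{lem:active}. Then
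\[
E_{j-\ell}(f)-E_j(f)\ge4401^{-2}E_{j-\ell}(f).
\]
\end{lemma}

\begin{proof}
Put $E=E_{j-\ell}$ and $\Delta=E-E_j$. All sums below run over $j-\ell\le i<j$. For these indices, \eqref{eq:mono} and \eqref{eq:window} give
\[
\sum\nr{b_i}^2\le2w\Delta,\qquad \nr{y_i}\le\nr{y_j}+\ell\sqrt E\le12w\sqrt E .
\]
With $a_i=(Ab_i,y_i)$, the Cauchy--Schwarz inequality then gives $\sum|a_i|\le24w^2\sqrt{E\Delta}$.

The recurrence implies $b_{i+1}=By_i+s_iAb_i$. Take the inner product with $y_i=b_{i+1}+Ay_{i+1}$ to get $P_i=\nr{b_{i+1}}^2+a_{i+1}-s_ia_i$. Hence
\[
E_i=\nr{b_i}^2+\nr{b_{i+1}}^2+a_{i+1}-s_ia_i .
\]
Let $\chi_i=\min\{i-(j-\ell-1),\,j-1-i\}$, which vanishes at $i=j-\ell-1$ and at $i=j-1$. Summation by parts gives
\[
\sum\chi_iE_i=\sum(\chi_i+\chi_{i-1})\nr{b_i}^2+\sum(\chi_{i-1}-s_i\chi_i)a_i .
\]
Here $0\le\chi_i\le\ell/2\le w$ and $\sum\chi_i=\lfloor\ell^2/4\rfloor\ge\ell^2/5\ge w^2/20$. Also $1-s_i\le2/w_i\le8/w$, so $|\chi_{i-1}-s_i\chi_i|\le9$. Since $E_i\ge E_j$,
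\[
\frac{w^2}{20}E_j\le4w^2\Delta+216w^2\sqrt{E\Delta}\le220w^2\sqrt{E\Delta}.
\]
Thus $E=E_j+\Delta\le4401\sqrt{E\Delta}$.
\end{proof}

The function $f$ changes from one window to the next, but it always lies in the same two-dimensional space. A determinant therefore records all of these losses.

\begin{prop}\label{prop:decay}
Let $k\ge1$ and suppose $t_i\ge\tau>0$ for $1\le i\le k$. Then, with $g(\lambda)=1-\lambda$,
\[
P_k(g)\le\frac{C\tan^2\theta_0}{\tau^2\cos^2\theta_0}\,e^{-c\tau k}.
\]
\end{prop}

\begin{proof}
Let $W=\lceil1/\tau\rceil\le2/\tau$. On the space of affine functions, consider the quadratic forms
\[
\Gamma_i(f)=E_i(f)+\frac{f(1)^2}{100W^2},
\]
with determinants taken in the basis $\{1,g\}$. By lemma \ref{lem:energy}, $0\preceq\Gamma_{i+1}\preceq\Gamma_i$.

In a block $[i_0,i_0+6W]\subset[1,k]$, choose $j,w,\ell,f$ by lemmas \ref{lem:select} and \ref{lem:active}. Since $(e_j,\phi)=1$,
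\[
f(1)^2\le\nr{f(A)e_j}^2\le100W^2E_j(f).
\]
Hence $\Gamma_{j-\ell}(f)\le2E_{j-\ell}(f)$. Lemma \ref{lem:diss} then gives $\Gamma_j(f)\le(1-c_0)\Gamma_{j-\ell}(f)$, with $c_0=4401^{-2}/2$. It follows that
\[
\det\Gamma_j\le(1-c_0)\det\Gamma_{j-\ell}.
\]
Indeed, if $\Gamma_{j-\ell}$ is singular both sides vanish. Otherwise the eigenvalues of $\Gamma_{j-\ell}^{-1}\Gamma_j$ lie in $[0,1]$, and the smaller is at most $1-c_0$.

The interval $[1,k]$ contains $M=\lfloor(k-1)/(6W)\rfloor$ consecutive blocks, so $\det\Gamma_k\le(1-c_0)^M\det\Gamma_1$. Because $g(1)=0$,
\[
\det\Gamma_k=\det E_k+\frac{E_k(g)}{100W^2}\ge\frac{P_k(g)}{100W^2}.
\]
Finally, $e_1=Ae_0$ gives $E_1(f)=(Bf(A)e_0,f(A)e_0)$. Therefore
\[
\det\Gamma_1\le\Gamma_1(1)\Gamma_1(g)\le(1+\tan^2\theta_0)\cdot4\tan^2\theta_0 .
\]
Combining these inequalities proves the claim.
\end{proof}

The two lower bounds for the damping now give the main result.

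\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $A$ and $x_0$ satisfy assumption \ref{as:gap}. Suppose that either $A$ is semidefinite and algorithm \ref{alg:dymo} is used, or algorithm \ref{alg:norm} is used. Then every iterate with $k\ge1$ satisfies
\begin{align}
\tan\theta_k&\le\frac{C\tan\theta_0}{\delta^2\cos\theta_0}\,e^{-c\sqrt\delta\,k},\label{eq:main1}\\
1-\frac{\nr{Ax_k}^2}{\lambda_1^2}&\le C\Big(\frac{\log(2k/\cos\theta_0)}{k}\Big)^2.\label{eq:main2}
\end{align}
If $A$ is semidefinite, the right side of \eqref{eq:main2} also bounds $1-\nu_k/\lambda_1$.
\end{theorem}

Since $d_k\le2|\lambda_1|\sin\theta_k$, estimate \eqref{eq:main1} also bounds the number of steps until the stopping test is met.

\begin{proof}
By lemma \ref{lem:floor}, proposition \ref{prop:decay} applies with $\tau=\sqrt\delta/700$. On the subdominant spectrum, $(1-\lambda)^2(1-\lambda^2)\ge\delta^3$. Hence $P_k(g)\ge\delta^3\tan^2\theta_k$, which proves \eqref{eq:main1}.

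For \eqref{eq:main2}, let $\eps=(Bx_k,x_k)$. We may assume $\eps\ge k^{-2}$. For $1\le i\le k$, lemma \ref{lem:kappa} gives
\[
1-\kappa_i\ge1-\kappa_k\ge1-\nr{Ax_k}\ge\eps/2 .
\]
By lemma \ref{lem:floor2}, proposition \ref{prop:decay} applies with $\tau=\sqrt\eps/800$. Using $(1-\lambda)^2\ge(1-\lambda^2)^2/4$, $\nr{e_k}\ge1$ and Jensen's inequality, we get $P_k(g)\ge(B^3x_k,x_k)/4\ge\eps^3/4$. Therefore
\[
e^{c\sqrt\eps\,k}\le\frac{C}{\eps^4\cos^4\theta_0}\le\frac{Ck^8}{\cos^4\theta_0}.
\]
Taking logarithms gives \eqref{eq:main2}. In the semidefinite case, $1-\nu_k\le1-\nr{Ax_k}^2$.
\end{proof}

\begin{cor}\label{cor:random}
In the setting of theorem \ref{thm:main}, let $n\ge3$, let $x_0$ be uniform on the unit sphere, and let $\eps,\zeta\in(0,1)$. With probability at least $1-\zeta$,
\[
\tan\theta_k\le\eps\qquad\text{for all }k\ge\frac{C}{\sqrt\delta}\log\frac{n}{\delta\eps\zeta},
\]
and the left side of \eqref{eq:main2} is at most $Ck^{-2}\log^2(nk/\zeta)$ for all $k\ge1$.
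\end{cor}

\begin{proof}
A fixed coordinate of $x_0$ has density at most $\sqrt{n/(2\pi)}$. Hence $\cos\theta_0\ge\zeta/\sqrt n$ with probability at least $1-\zeta$.
\end{proof}

\begin{remark}
The main theorem of \cite{SER} gives the following lower bound. Let $\delta\le1/2$, and let $n$ exceed a fixed polynomial in $1/\delta$. There is a distribution of symmetric matrices with relative gap at least $\delta/3$ on which every randomized algorithm needs $\Omega(\delta^{-1/2}\log n)$ matrix-vector products to find a unit $x$ with $(|A|x,x)\ge(1-\delta/12)\nr A$.

Accuracy $\eps=\sqrt{\delta/12}$ suffices for that task, so corollary \ref{cor:random} matches the lower bound up to a constant factor in this regime. The hard matrices are rank-one perturbations of Wigner matrices. A fixed shift makes them positive semidefinite with high probability and changes the gap by a constant factor, so the comparison covers algorithm \ref{alg:dymo} as well. For $k\le n$, the gap-free bound has the order of the Lanczos bound in \cite{KW}. We have not optimized the constants; the proof gives $c$ of about $10^{-12}$ in \eqref{eq:main1}.
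\end{remark}

\section{Examples}\label{sec:examples}

In this section we show what can happen outside the hypotheses of theorem \ref{thm:main}.

\subsection{Symmetric indefinite matrices}

Eigenvalues of opposite sign can cancel in the Rayleigh quotient, and so suppress the momentum in algorithm \ref{alg:dymo}.

\begin{prop}\label{prop:indef}
Let $A=\diag(1,rI_m,-rI_m)$, with $n=2m+1$ and $r=1-\delta\in[5/6,1)$. Let $x_0=(\xi,v_+,v_-)$, with $\xi\neq0$ and $1/2\le\nr{v_+}^2/\nr{v_-}^2\le2$. Then algorithm \ref{alg:dymo} has
\[
\theta_k\ge\pi/4\qquad\text{for }0\le k\le\frac{\log\tan\theta_0}{3\delta}.
\]
For a uniformly random $x_0$, with probability tending to one as $n\to\infty$, we have $\theta_k\ge\pi/4$ for all $k\le(\log n)/(9\delta)$.
\end{prop}

\begin{proof}
The polynomials $p_k$ in the proof of lemma \ref{lem:form} are even or odd. The ratio of the norms of the last two blocks of $x_k$ is therefore constant, and $\tan\theta_k=|p_k(r)/p_k(1)|\tan\theta_0$.

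Suppose $\theta_i\ge\pi/4$ for $i<k$. For these $i$ we have $|\nu_i|\le\cos^2\theta_i+\frac13\sin^2\theta_i\le2/3$, so $\beta_i\le1/9$. The ratios $m_i(\lambda)=p_{i+1}(\lambda)/p_i(\lambda)$ satisfy $m_0(\lambda)=\lambda$ and $m_i(\lambda)=\lambda-\beta_i/m_{i-1}(\lambda)$. By induction, $m_i(1)\ge m_i(r)\ge2/3$ and
\[
m_i(1)-m_i(r)\le\delta+\tfrac14\big(m_{i-1}(1)-m_{i-1}(r)\big)\le4\delta/3 .
\]
Hence $m_i(r)/m_i(1)\ge1-2\delta\ge e^{-3\delta}$, and $\tan\theta_k\ge e^{-3\delta k}\tan\theta_0$. Induction on $k$ proves the first claim. A random $x_0$ satisfies the hypotheses and $\tan\theta_0\ge n^{1/3}$ with probability tending to one.
\end{proof}

On the same matrices, algorithm \ref{alg:norm} needs only $\bigo(\delta^{-1/2}\log(n/\delta))$ steps, by corollary \ref{cor:random}. The proposition is consistent with the sensitivity to the initial vector reported in \cite[Table 1]{APZ} for Matrix 6, whose subdominant spectrum is symmetric about zero.

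\subsection{A normal matrix with imaginary eigenvalues}

On the following matrices the power iteration converges with factor $\eta$, which may be arbitrarily small.

\begin{prop}\label{prop:complex}
Let $0<\eta<1$ and
\[
A=\begin{pmatrix}1&0&0\\0&0&-\eta\\0&\eta&0\end{pmatrix}.
\]
For every $x_0$ with $0<\theta_0<\pi/2$, algorithms \ref{alg:dymo} and \ref{alg:norm} both have $\inf_k\theta_k>0$ and $\inf_kd_k>0$.
\end{prop}

\begin{proof}
Lemma \ref{lem:form} still applies, since $\nr A=1$ and $A\phi=A^T\phi=\phi$. Let $T_k=\tan\theta_k$ and $R_k=T_k/T_{k-1}$. Identify the last two coordinates with $\mathbb C$, on which $A$ acts as multiplication by $\mathrm i\eta$. By \eqref{eq:e}, this component of $e_k$ is $\mathrm i^kT_k$ times a fixed number of modulus one, with
\begin{equation}\label{eq:R}
R_{k+1}=(1+s_k)\eta+s_k/R_k
\end{equation}
and $R_1=\eta$. Thus $\eta\le R_k\le2\eta+1/\eta$. Also $\nu_k=\cos^2\theta_k$ and $d_k^2=\sin^2\theta_k(\eta^2+\cos^2\theta_k)$. It suffices to prove $\inf T_k>0$.

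Suppose not. Then there are $k_m\to\infty$ with $T_{k_m}\to0$ and $R_{k_m}\le1$. For each fixed $i\ge0$ we have $T_{k_m-i}\le\eta^{-i}T_{k_m}\to0$, and so $\alpha_{k_m-i}\to1$. Shift indices by $k_m$ and pass to a diagonal subsequence. The limit is a sequence $(R_k,s_k)_{k\le0}$ in $[\eta,2\eta+1/\eta]\times[0,1]$ with $R_0\le1$. It satisfies \eqref{eq:R} and, by \eqref{eq:e},
\begin{equation}\label{eq:S}
s_k=S(s_{k-1},z_k),\qquad z_k=\min\{R_k,1\}^2,\qquad\text{where}\quad\frac{S(s,z)}{1+S(s,z)}=\frac{(1+s)z}{(1+z)^2}.
\end{equation}
On $[0,1]^2$ the function $S$ is nondecreasing in $s$ and strictly increasing in $z$. It satisfies $S(z,z)=z$, and it equals $1$ only at $(1,1)$.

The sequences in this rectangle that satisfy \eqref{eq:R} and \eqref{eq:S} form a compact set, invariant under backward shifts. Choose one with minimal $R_0$. Then $R_0\le1$, and $R_k\ge R_0$ for all $k\le0$. Put $s=s_{-2}$, $z=z_{-1}$ and $R=R_{-1}$. There are three cases.
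\begin{enumerate}
\item[(i)] If $z\le s$ and $R\le1$, then $s_{-1}\ge z=R^2$. Hence $R_0\ge\eta+R>R_0$.
\item[(ii)] If $z\le s$ and $R>1$, then $s=s_{-1}=1$. This forces $R_{-2}\ge1$, so $R\le2\eta+1$. Hence $R_0\ge2\eta+1/(2\eta+1)>1$.
\item[(iii)] If $z>s$, then $s_{-1}>s$. Let $\psi(x)=a+s/x$ with $a=(1+s)\eta$, so that $R=\psi(R_{-2})$ and $R_0>\psi(R)$. For $x>0$ we have $\psi(\psi(x))\ge\min\{x,\psi(x)\}$. When $\psi(x)\le x$ this holds because $\psi$ is nonincreasing. Otherwise it follows from $\psi(\psi(x))=x+a(1-x/\psi(x))$. Hence $R_0>\min\{R_{-2},R\}\ge R_0$.
\end{enumerate}
Each case is a contradiction.
\end{proof}

\section{Dynamic momentum method for inverse iteration}\label{sec:inverse}

The accelerated inverse iteration \cite[Algorithm 5.2]{APZ} with shift $\mu$ is algorithm \ref{alg:dymo} applied to $(A-\mu I)^{-1}$. Theorem \ref{thm:main} quantifies how much it compensates for a poor shift.

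\begin{cor}\label{cor:inverse}
Let $A$ be symmetric. Let $\lambda$ and $\lambda'$ be its two distinct eigenvalues nearest to $\mu$, and suppose $0<|\lambda-\mu|<|\lambda'-\mu|$. Put
\[
K=\frac{|\lambda'-\mu|}{|\lambda'-\mu|-|\lambda-\mu|}.
\]
Measure angles from the eigenspace of $\lambda$, and let $\theta_0<\pi/2$ and $0<\eps<1$. If $\mu$ lies above or below the whole spectrum of $A$, algorithm \ref{alg:dymo} applied to $(A-\mu I)^{-1}$ has $\tan\theta_k\le\eps$ for all
\[
k\ge C\sqrt K\,\log\frac{2K}{\eps\cos\theta_0}.
\]
For algorithm \ref{alg:norm} the same holds for interior shifts as well.
\end{cor}

\begin{proof}
The matrix $(A-\mu I)^{-1}$ satisfies assumption \ref{as:gap} with $\delta=1/K$. It is definite when $\mu$ lies above or below the spectrum. Apply \eqref{eq:main1}.
\end{proof}

The square root is visible in \cite[Table 3]{APZ}. The shifts $1004$, $1016$ and $1064$ used there correspond to $K=5$, $17$ and $65$. The dynamic method took $55$, $88$ and $163$ solves, against $142$, $478$ and $1691$ without momentum.

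\section{Conclusion}

In this paper we proved that the residual-ratio rule of \cite{APZ} gives square-root acceleration on symmetric semidefinite matrices, from every start that is not orthogonal to the dominant eigenspace. The bounds hold at every iterate, with and without reference to the gap, and their constants do not depend on the dimension or the spectrum. We also showed that the original rule can lose its acceleration on symmetric indefinite matrices, that scaling by $\nr{Ax_k}$ restores it, and that imaginary eigenvalues can prevent convergence of both versions. Realistic constants, the effect of rounding errors, and nonsymmetric matrices with real spectrum are not addressed here.

\end{document}
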